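# Minimax-optimal temporal difference learning with the cross-entropy loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the loss function affects the sample complexity of temporal difference (TD) learning with function approximation. The data are $n$ independent on-policy transitions, values are normalized to $[-1,1]$, the effective horizon is $H$, and a model with $d$ parameters contains the true value function. We first establish two baselines. No estimator has worst-case squared error of smaller order than $dH/n$, and TD with the squared loss has worst-case asymptotic error of order exactly $dH^{3/2}/n$. We then show that the binary cross-entropy loss removes this gap: with the same model and data, its asymptotic error is at most $dH/n$. For linear models, and for logistic models with bounded logits, an online algorithm attains this rate up to a logarithmic factor at every sample size. It needs neither Bellman completeness nor any condition on the feature covariance. For arbitrary function classes, an aggregation rule satisfies the classical oracle inequality of supervised log-loss prediction, multiplied by exactly $H$. A version of this inequality holds along a single trajectory with no mixing assumption.

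## 1 Introduction

Temporal difference (TD) learning [Sutton, 1988] fits the value of a state to a target built from one observed reward and the current estimate at the next state. Classical theory takes this fit to be least squares, but many successful systems use a classification loss. QT-Opt trains bounded values with the binary cross-entropy [Kalashnikov et al., 2018], and C51 uses the cross-entropy between histograms [Bellemare et al., 2017]. Farebrother et al. [2024] report gains from such losses across many domains.

It has been unclear whether these losses offer any gain in worst-case statistical efficiency. The known advantages of the logarithmic loss in reinforcement learning concern problems with small costs or small variances. They also rely on *Bellman completeness*, the assumption that the model is closed under the Bellman operator. We examine the issue for on-policy evaluation from independent transitions under the weaker assumption of *realizability*, which asks only that the model contain the true value function.

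In this setting the optimal dependence on the effective horizon $H=1/(1-\gamma)$ is itself unresolved. With values normalized to $[-1,1]$, tabular examples force a mean squared error of order $dH/n$. Matching upper bounds are known under additional structure on the features or the transitions. Under realizability alone, the best bound that we know of in terms of $d$ and $H$ has leading term $dH^2/n$. This leads to the following question.

> *Does the loss function change the worst-case sample complexity of TD learning, and is either loss minimax optimal under realizability alone?*

### 1.1 Related work

Squared-loss TD with linear features converges on-policy [Tsitsiklis and Van Roy, 1997], and least-squares TD (LSTD) solves its empirical fixed-point equation [Bradtke and Barto, 1996]. Finite-sample analyses include Bhandari et al. [2018], Mou et al. [2020] and G. Li et al. [2024]. T. Li et al. [2021] identify the local asymptotic minimax risk of estimating the squared-loss fixed point, and attain it up to a constant by variance reduction. We determine the worst case of that risk over realizable problems.

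A linear dependence on $H$, in our normalization, is known in three situations:

- tabular problems [Azar et al., 2013];
- features with a uniformly bounded orthonormal basis [Duan et al., 2021];
- linear transition models, in which conditional variances can be estimated and used as weights [e.g., Min et al., 2021].

Our algorithms use none of this structure.

For classification losses, Ayoub et al. [2024] prove small-cost bounds for fitted Q-iteration with the logarithmic loss. Wang et al. [2023, 2024] prove small-cost and variance-dependent bounds for distributional methods. These papers treat control, which is harder than our problem, and assume completeness. Thakoor et al. [2022] prove convergence of a tabular cross-entropy TD method for discounted occupancy measures. Kastner et al. [2025] prove convergence of a preconditioned categorical method and compute asymptotic variances. With linear features, Peng et al. [2025] show that a distributional method based on the Cramér distance matches the rates of squared-loss TD, and they leave the softmax method for future work. Our logistic model is its two-atom case.

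Our algorithms use the progressive mixture rule [Barron, 1987; Catoni, 2004], conditioning on soft evidence [Jeffrey, 1965], the portfolio loss [Cover, 1991], and the online Newton step [Hazan et al., 2007] with the projection of Luo et al. [2016]. Schapire and Warmuth [1996] were early to apply online learning techniques to TD, under the squared loss.

### 1.2 Contributions and organization

We answer the question in three steps.

- **Lower bounds.** We record the minimax lower bound $dH/n$, and prove that the worst-case asymptotic error of squared-loss TD is $\Theta(dH^{3/2}/n)$.
- **Optimal algorithms for independent transitions.** Changing only the loss to cross-entropy reduces the asymptotic error to at most $dH/n$. We give finite-sample versions for arbitrary classes, and an algorithm with $O(d^2)$ operations per transition for linear and logistic models.
- **Extension to a single trajectory.** For a finite class $\mathcal F$ containing the value function, the total expected Kullback–Leibler error along an infinite trajectory is at most $H\log|\mathcal F|$, for every Markov chain.

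In the usual units, where values range up to $H$, the minimax sample complexity of accuracy $\varepsilon$ with realizable linear features is therefore $\widetilde\Theta(dH^3/\varepsilon^2)$. In the worst case, squared-loss TD needs $\Theta(dH^{3.5}/\varepsilon^2)$ samples as $\varepsilon\to0$. The previous general upper bound was of order $dH^4/\varepsilon^2$.

Section 2 describes the setting. Sections 3–5 state the results, and Section 6 proves them.

### 1.3 Notation

We write $[d]=\{1,\dots,d\}$ and use $\preceq$ for the semidefinite order. A number $a\in[-1,1]$ is identified with the distribution on $\{-1,+1\}$ that has mean $a$. Thus $a[z]:=(1+za)/2$ for $z=\pm1$, and
$$\mathrm{kl}(a\|c):=\sum_{z=\pm1}a[z]\log\frac{a[z]}{c[z]}.$$
For a transition from $s$ to $s'$, we abbreviate $f(s)$ to $f$ and $f(s')$ to $f'$.

## 2 Background and problem setting

### 2.1 Markov reward processes and observation models

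The state space $\mathcal S$ is finite, and none of our bounds depends on its size. From state $s$, a Markov reward process (MRP) draws a reward $r\in[-1,1]$ and a next state $s'\sim P(s,\cdot)$. The two may be dependent. Fix $\gamma\in(0,1)$ and let $H=1/(1-\gamma)$. The *target* of a function $V$ is
$$y(V):=(1-\gamma)r+\gamma V(s').$$
The normalized value function $V^*:\mathcal S\to[-1,1]$ is the unique solution of
$$V^*(s)=\mathbb E[y^*\mid s],\qquad y^*:=y(V^*).\tag{1}$$
Let $\sigma^2(s):=\mathrm{Var}(y^*\mid s)$ and $v(s):=1-V^*(s)^2$.

Let $\pi$ be any stationary distribution of $P$. In the *i.i.d. model*, we observe independent transitions $(s_t,r_t,s_t')$, $t\in[n]$, with $s_t\sim\pi$. Expectations over a single transition always take $s\sim\pi$, so that $s'\sim\pi$ as well. We measure error by
$$\|U-V\|_\pi^2:=\mathbb E\,(U(s)-V(s))^2,\qquad \mathrm{KL}(U\|V):=\mathbb E\,\mathrm{kl}(U(s)\|V(s)).$$
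In the *Markovian model*, used only in Section 5, we observe one trajectory $s_1,r_1,s_2,r_2,\dots$ with an arbitrary initial distribution.

### 2.2 Two losses

The squared loss of a prediction $c$ against a target $y$ is $(c-y)^2/2$. Up to a term that does not depend on $c$, the binary cross-entropy loss is $\mathrm{kl}(y\|c)$. Its derivatives are
$$\partial_c\,\mathrm{kl}(y\|c)=\frac{c-y}{1-c^2},\qquad \partial_x\,\mathrm{kl}(y\|\tanh x)=\tanh x-y.\tag{2}$$
The map $a\mapsto\mathrm{kl}(a\|c)$ has a zero minimum at $a=c$ and second derivative $1/(1-a^2)$. Hence
$$\mathrm{kl}(a\|c)\ge\tfrac12(a-c)^2,\qquad\text{and}\qquad \mathrm{kl}(a\|c)\le\tfrac23(a-c)^2\ \text{ if } |a|,|c|\le\tfrac12.\tag{3}$$
Joint convexity of $\mathrm{kl}$ gives, for every $r\in[-1,1]$,
$$\mathrm{kl}\big((1-\gamma)r+\gamma a\,\big\|\,(1-\gamma)r+\gamma c\big)\le\gamma\,\mathrm{kl}(a\|c).\tag{4}$$

### 2.3 Function approximation and asymptotic risk

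Consider a smooth model $\{V_\theta:\theta\in\mathbb R^d\}$. Given features $\psi:\mathcal S\to\mathbb R^d$, the main examples are the *linear* model $V_\theta=\langle\theta,\psi\rangle$ and the *logistic* model $V_\theta=\tanh\langle\theta,\psi\rangle$. The model is *realizable* if $V^*=V_{\theta^*}$ for some $\theta^*$.

TD differentiates the loss while holding the target fixed. Its empirical fixed points therefore solve
$$\sum_{t=1}^n w(V_\theta(s_t))\,\big(V_\theta(s_t)-y_t(V_\theta)\big)\,\nabla_\theta V_\theta(s_t)=0,\tag{5}$$
where $w\equiv1$ for the squared loss and $w(c)=1/(1-c^2)$ for the cross-entropy loss.

For a realizable model, let $\phi(s):=\nabla_\theta V_{\theta^*}(s)$. In asymptotic statements we assume $B:=\mathbb E[\phi\phi^\top]\succ0$, and for the cross-entropy loss we also assume $|V^*|<1$. Define
$$A:=\mathbb E\big[w(V^*)\,\phi\,(\phi-\gamma\phi')^\top\big],\qquad \Sigma:=\mathbb E\big[w(V^*)^2\sigma^2\,\phi\phi^\top\big],\qquad \Gamma:=A^{-1}\Sigma A^{-\top}.$$
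Our proofs show that $A$ is invertible for both losses. By (1), $A$ and $\Sigma$ are the expected Jacobian and the covariance of a summand of (5) at $\theta^*$. Hence any consistent sequence of roots satisfies $\sqrt n(\widehat\theta_n-\theta^*)\Rightarrow\mathcal N(0,\Gamma)$ [van der Vaart, 1998, Theorem 5.41].

We call $\mathfrak R:=\mathrm{tr}(B\Gamma)$ the *asymptotic risk*, with subscripts sq and ce for the two losses. It is the mean of the limiting law of $n\|V_{\widehat\theta_n}-V^*\|_\pi^2$. In particular, Fatou's lemma gives
$$\liminf_{n\to\infty} n\,\mathbb E\|V_{\widehat\theta_n}-V^*\|_\pi^2\ge\mathfrak R.$$

## 3 Lower bounds

Section 3.1 gives a baseline for all estimators. Section 3.2 shows that the squared loss does not reach it.

### 3.1 Minimax lower bound

The first bound uses two-state chains of the kind found in Azar et al. [2013] and Duan et al. [2021]. We include it to have a benchmark in our exact setting.

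**Theorem 1.** *Let $\gamma\ge1/2$ and $d,n\ge1$. There are unit-norm features and a family of $2^d$ MRPs with a common stationary distribution such that every estimator in the i.i.d. model satisfies*
$$\max\ \mathbb E\|\widehat V-V^*\|_\pi^2\ \ge\ \frac1{360}\min\Big\{1,\frac{dH}{n}\Big\},$$
*where the maximum is over the family. Each MRP is realizable in both the linear and the logistic model, with $\|\theta^*\|_2\le\sqrt d$ and $\max_s|\langle\theta^*,\psi(s)\rangle|\le1$.*

The proof is in Section 6.2.

### 3.2 Worst-case risk of the squared loss

**Theorem 2.**

*(a) Every realizable model satisfies $\mathfrak R_{\rm sq}\le(1+\sqrt{2H})\,dH$.*

*(b) Let $\gamma\ge1/2$ and $d\ge2$. There is an irreducible, aperiodic MRP with deterministic rewards that admits both a realizable linear model and a realizable logistic model with*
$$\mathfrak R_{\rm sq}\ge\frac{(d-1)H^{3/2}}{150}.$$

The proof is in Section 6.3.

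**Scope of the lower bound.** In the linear model, the root of (5) is LSTD, and averaged TD has the same asymptotic covariance [Polyak and Juditsky, 1992]. Moreover, T. Li et al. [2021, Proposition 1] prove that $\mathfrak R_{\rm sq}$ is the local asymptotic minimax risk of estimating the population squared-loss fixed point when the state distribution is unknown. A better estimator of that fixed point therefore cannot remove the factor $\sqrt H$. Cross-entropy TD escapes this bound because its fixed point is different at nearby non-realizable problems.

**The role of localized features.** Take $B=I$. Lemmas 1 and 2 below give $\mathbb E\sigma^2\le1/H$ and $\|A^{-1}\|_2\le H$, so $\mathfrak R_{\rm sq}\le H\max_s\|\phi(s)\|_2^2$. A hard instance must therefore have features that concentrate on rarely visited states. Ours are bumps of width $\sqrt H$ around a state at which the future is decided.

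## 4 Cross-entropy algorithms in the i.i.d. setting

We begin by changing the loss in (5) and nothing else. We then give two algorithms with finite-sample guarantees.

### 4.1 A warm-up: the cross-entropy fixed point

**Proposition 1.** *For every realizable model, $\Gamma_{\rm ce}\preceq HJ^{-1}$, where $J:=\mathbb E[\phi\phi^\top/v]$. Consequently,*
$$\mathfrak R_{\rm ce}\le dH.$$
*On the instances of Theorem 2(b), $\mathfrak R_{\rm ce}\le88(d-1)\sqrt H$.*

The proof is in Section 6.4.

The two losses thus differ by a factor of order $\sqrt H$ in the worst case, and by a factor of order $H$ on a single instance. The reason is that the strictly concave function $1-V^2$ loses mass, on average, exactly where the target is noisy. For the cross-entropy loss, this loss of mass appears as additional drift, which gives $A+A^\top\succeq\Sigma+J/H$. The squared loss has no such term.

### 4.2 An oracle inequality for arbitrary classes

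For $a,c\in(-1,1)$ and $y\in[-1,1]$, define
$$Z(a,c,y):=\sum_{z=\pm1}y[z]\,\frac{a[z]}{c[z]}=1+\frac{(a-c)(y-c)}{1-c^2}.\tag{6}$$
The first form shows that $Z>0$. By (2), the second form equals $1-(a-c)\,\partial_c\mathrm{kl}(y\|c)$. Multiplying the weight of each candidate $a$ by $Z$ is therefore a multiplicative gradient step on the cross-entropy loss.

**Algorithm 1 (aggregated cross-entropy TD).**

*Input:* a prior $\mu_1$ on functions $u:\mathcal S\to(-1,1)$. For $t=1,\dots,n$:

1. Set $V_t:=\int u\,\mu_t(du)$.
2. Observe $(s_t,r_t,s'_t)$ and set $y_t:=(1-\gamma)r_t+\gamma V_t(s'_t)$.
3. Set $\mu_{t+1}(du):=Z\big(u(s_t),V_t(s_t),y_t\big)\,\mu_t(du)$.

*Output:* $\widehat V_n:=\frac1n\sum_{t=1}^nV_t$.

By (6), each $\mu_t$ is a probability measure. Step 3 is Jeffrey's rule: it averages the posteriors for the two labels $z=\pm1$ with weights $y_t[z]$.

**Theorem 3.** *For every MRP, every prior and every $n\ge1$, Algorithm 1 satisfies*
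$$\mathbb E\,\mathrm{KL}(V^*\|\widehat V_n)\ \le\ -\frac Hn\log\int e^{-n\,\mathrm{KL}(V^*\|u)}\,\mu_1(du).$$

**Corollary 1.**

*(a) Let $\mathcal F$ be a finite class of functions into $[-1,1]$. Run Algorithm 1 with halved rewards and the uniform prior on $\{u/2:u\in\mathcal F\}$, and let $\widehat V_n$ be twice its output. Then*
$$\mathbb E\|\widehat V_n-V^*\|_\pi^2\le H\Big(\frac43\min_{u\in\mathcal F}\|u-V^*\|_\pi^2+\frac{8\log|\mathcal F|}{n}\Big).$$

*(b) Let $V_\theta=\tanh x_\theta$, where each map $\theta\mapsto x_\theta(s)$ is $G$-Lipschitz on the ball $\Theta$ of radius $R$ in $\mathbb R^d$. With the uniform prior on $\Theta$,*
$$\mathbb E\,\mathrm{KL}(V^*\|\widehat V_n)\le H\Big(\min_{\theta\in\Theta}\mathrm{KL}(V^*\|V_\theta)+\frac dn\Big[1+\log\Big(1+\frac{4GRn}{d}\Big)\Big]\Big).$$

Both statements are proved in Section 6.5.

**Sharpness.** Without the factor $H$, Theorem 3 is the classical bound for progressive mixtures in supervised learning [Barron, 1987; Catoni, 2004]. Theorem 1 shows that the term $H\log|\mathcal F|/n$ is optimal up to a constant. The factor $H$ on the approximation error has the same order as the classical factor for linear TD, which Mou et al. [2020] show to be unavoidable in general with independent transitions.

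**Other models.** Part (b) covers neural networks with bounded weights and Lipschitz activations, although the mixture may be expensive to compute. The proof of Theorem 3 uses only the first form of (6). It applies unchanged when rewards and values are probability vectors on any finite outcome set, as with softmax models of discounted occupancy measures.

### 4.3 Efficient algorithms for linear and logistic models

We now replace the mixture by an online Newton step. Assume $\|\psi(s)\|_2\le1$ for all $s$, and let $\mathrm{clip}_b$ denote projection onto $[-b,b]$. The algorithm has two variants.

| Variant | $b$ | $V_t(s)$ | $\delta_t$ | $\lambda$ |
|---|---|---|---|---|
| linear | $1$ | $x_t(s)$ | $\dfrac{V_t(s_t)-y_t}{4-V_t(s_t)^2}$ | $1/4$ |
| logistic | input | $\tanh x_t(s)$ | $V_t(s_t)-y_t$ | $1/(8+40b^2)$ |

In both variants, $\delta_t$ is the derivative of a cross-entropy loss at the score $x=x_t(s_t)$. The loss is $\mathrm{kl}(y_t/2\,\|\,x/2)$ in the linear variant and $\mathrm{kl}(y_t\|\tanh x)$ in the logistic variant.

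**Algorithm 2 (online Newton cross-entropy TD).**

*Input:* $R>0$. Set $\theta_1=0$ and $Q_0=I/R^2$. For $t=1,\dots,n$:

1. Set $x_t(s):=\mathrm{clip}_b\langle\theta_t,\psi(s)\rangle$, and define $V_t$ by the table.
2. Observe $(s_t,r_t,s_t')$. Set $y_t:=(1-\gamma)r_t+\gamma V_t(s_t')$ and $g_t:=\delta_t\psi(s_t)$.
3. Let $\widetilde\theta_t$ be the projection of $\theta_t$ onto $\{\theta:|\langle\theta,\psi(s_t)\rangle|\le b\}$ in the norm $\|\theta\|_{Q_{t-1}}=(\theta^\top Q_{t-1}\theta)^{1/2}$.
4. Set $Q_t:=Q_{t-1}+2\lambda g_tg_t^\top$ and $\theta_{t+1}:=\widetilde\theta_t-Q_t^{-1}g_t$.

*Output:* $\widehat V_n:=\frac1n\sum_{t=1}^nV_t$.

The projection moves $\theta_t$ along $Q_{t-1}^{-1}\psi(s_t)$ until $\langle\widetilde\theta_t,\psi(s_t)\rangle=x_t(s_t)$. With rank-one updates of $Q_t^{-1}$, each step costs $O(d^2)$ operations. The bounds below also hold if the output is $V_t$ for a uniformly random $t\in[n]$, in which case the memory is $O(d^2)$.

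**Theorem 4.** *Let $\Lambda_n:=\log(1+nR^2/d)$.*

*(a) For every $\theta$ with $\|\theta\|_2\le R$ and $\max_s|\langle\theta,\psi(s)\rangle|\le1$, the linear variant satisfies*
$$\mathbb E\|\widehat V_n-V^*\|_\pi^2\le\frac{4H}{3}\,\|\langle\theta,\psi\rangle-V^*\|_\pi^2+\frac{H\,(4+8d\Lambda_n)}{n}.$$

*(b) If $V^*=\tanh\langle\theta^*,\psi\rangle$ with $\|\theta^*\|_2\le R$ and $\max_s|\langle\theta^*,\psi(s)\rangle|\le b$, the logistic variant satisfies*
$$\mathbb E\|\widehat V_n-V^*\|_\pi^2\le2\,\mathbb E\,\mathrm{KL}(\widehat V_n\|V^*)\le\frac{H\,\big(1+(4+20b^2)\,d\Lambda_n\big)}{n}.$$

The proof is in Section 6.6.

**Relation to the lower bounds.** In a realizable linear model, $\theta^*$ satisfies the supremum condition automatically, and part (a) matches Theorem 1 up to the logarithm $\Lambda_n$. The bounds hold for every $n$ and involve no eigenvalue of $B$. In the linear variant, the weight on the TD error always lies between $1/4$ and $1/3$. This mild dependence on the predicted value is enough to obtain the optimal power of $H$.

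## 5 Cross-entropy algorithm in the Markovian setting

Along a trajectory we make one change to Algorithm 1. The target uses the updated prediction:
$$y_t=(1-\gamma)r_t+\gamma V_{t+1}(s_{t+1}).\tag{7}$$
This implicit equation has a closed-form solution. Step 3 gives $V_{t+1}(s_{t+1})=V_t(s_{t+1})+\beta_t(y_t-V_t(s_t))$, where
$$\beta_t:=\frac{\mathrm{Cov}_{u\sim\mu_t}\big(u(s_t),u(s_{t+1})\big)}{1-V_t(s_t)^2}.$$
As a function of $y_t$, this affine expression maps $[-1,1]$ into $(-1,1)$, so $|\beta_t|<1$. Hence (7) has a unique solution, which lies in $[-1,1]$ and equals
$$y_t=V_t(s_t)+\frac{(1-\gamma)r_t+\gamma V_t(s_{t+1})-V_t(s_t)}{1-\gamma\beta_t}.$$

**Theorem 5.** *In the Markovian model, let $C_n(u):=\sum_{t=1}^n\mathbb E\,\mathrm{kl}(V^*(s_t)\|u(s_t))$. Algorithm 1 with the target (7) satisfies*
$$\sum_{t=1}^n\mathbb E\,\mathrm{kl}\big(V^*(s_t)\|V_t(s_t)\big)\le-H\log\int e^{-C_n(u)}\,\mu_1(du).$$
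*In particular, if $\mu_1$ is uniform on a finite class $\mathcal F$ containing $V^*$, the left side is at most $H\log|\mathcal F|$ for every $n$.*

The proof is in Section 6.7.

This theorem measures error at the visited states, so it needs no stationarity, ergodicity or mixing. On a trajectory one could also regress on multi-step returns. Theorem 5 shows that one-step targets already give a linear dependence on $H$.

## 6 Proofs

### 6.1 Preliminary lemmas

The first lemma is a form of the standard Bellman variance argument [see Azar et al., 2013].

**Lemma 1.** *We have $\sigma^2\le v-\gamma Pv$ pointwise.*

*Proof.* By convexity, $(y^*)^2\le(1-\gamma)r^2+\gamma V^*(s')^2\le1-\gamma v(s')$. Take the expectation given $s$ and subtract $V^*(s)^2$. ∎

The case $h\equiv1$ of the next identity appears in Ollivier [2018] and Liu and Olshevsky [2021].

**Lemma 2.** *For all functions $f$ and $h$ on $\mathcal S$,*
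$$2\,\mathbb E\big[f\,(hf-\gamma h'f')\big]=\mathbb E\big[(h-\gamma h')f^2\big]+\gamma\,\mathbb E\big[h'(f-f')^2\big]+(1-\gamma)\,\mathbb E\big[hf^2\big].$$

*Proof.* Expand the square and use $\mathbb E[h'(f')^2]=\mathbb E[hf^2]$, which holds by stationarity. ∎

**Lemma 3.** *Suppose that $\Sigma\succeq0$, $J\succ0$, $\kappa>0$ and $A+A^\top\succeq\Sigma/\kappa+J/H$. Then $A$ is invertible and $A^{-1}\Sigma A^{-\top}\preceq\kappa HJ^{-1}$.*

*Proof.* The symmetric part of $A$ is positive definite, so $X:=A^{-1}$ exists. Multiplying the hypothesis by $X$ on the left and $X^\top$ on the right gives
$$\frac{X\Sigma X^\top}{\kappa}\preceq X+X^\top-\frac{XJX^\top}{H}=HJ^{-1}-\frac{(X-HJ^{-1})\,J\,(X-HJ^{-1})^\top}{H}\preceq HJ^{-1}.\qquad∎$$

The last lemma drives the finite-sample results. Since $\log Z\le Z-1$, its left side is the drift of the update minus a penalty for its fluctuations. The lemma says that the full contraction $1/H$ remains after this penalty is paid.

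**Lemma 4.**

*(a) For $a,c\in(-1,1)$ and $y,m\in[-1,1]$,*
$$\log Z(a,c,y)\ge\big[\mathrm{kl}(m\|c)-\mathrm{kl}(m\|a)\big]-\mathrm{kl}(m\|y),$$
*and the bracketed term is affine in $m$.*

*(b) For all functions $u,V:\mathcal S\to(-1,1)$,*
$$\mathbb E\log Z\big(u(s),V(s),y(V)\big)\ge\frac1H\,\mathrm{KL}(V^*\|V)-\mathrm{KL}(V^*\|u).$$

*Proof.* The bracket equals $\sum_zm[z]\log(a[z]/c[z])$, which is affine in $m$. We may assume $\mathrm{kl}(m\|y)<\infty$. Keeping only the terms of (6) with $m[z]>0$ and applying Jensen's inequality,
$$\log Z\ge\log\sum_{z:\,m[z]>0}m[z]\,\frac{y[z]\,a[z]}{m[z]\,c[z]}\ge\sum_zm[z]\log\frac{a[z]}{c[z]}-\mathrm{kl}(m\|y).$$
This proves (a).

For (b), apply (a) with $m=y^*$. By (1) and affinity, the bracket has expectation $\mathrm{KL}(V^*\|V)-\mathrm{KL}(V^*\|u)$. By (4) and stationarity, $\mathbb E\,\mathrm{kl}(y^*\|y(V))\le\gamma\,\mathrm{KL}(V^*\|V)$. ∎

### 6.2 Proof of Theorem 1

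Let $\mathcal S=[d]\times\{\pm1\}$, let $\pi$ be uniform, and set $\psi(j,z)=ze_j$, where $e_j$ is the $j$-th standard basis vector. Put
$$\epsilon:=\min\{1,dH/n\}^{1/2},\qquad p:=\frac{1-\gamma}{4\gamma}\le\frac1{2H}\le\frac14.$$
Fix $\omega\in\{0,1\}^d$. State $(j,z)$ has reward $z$. It moves to $(j,-z)$ with probability $(1+\epsilon\omega_j)p$ and otherwise stays. Then $\pi$ is stationary, and (1) gives
$$V^*(j,z)=\frac{2z}{3+\epsilon\omega_j}.$$
Since $\operatorname{artanh}(2/3)<1$, the realizability claims hold. Flipping $\omega_j$ changes $V^*(j,z)$ by some $\Delta\ge\epsilon/6$ in absolute value.

Take two vectors $\omega$ that differ only in coordinate $j$. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence, the laws of their samples have divergence at most
$$\frac nd\cdot\frac{\epsilon^2p}{1-p}\le\frac{2n\epsilon^2}{3dH}\le\frac23.$$
By Pinsker's inequality, their total variation distance is at most $3/5$.

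For any estimate of $V^*(j,z)$, the squared errors under the two hypotheses sum to at least $\Delta^2/2$. The average of the two risks is therefore at least $\frac{\Delta^2}{4}\cdot\frac25\ge\epsilon^2/360$. Averaging over $\omega$ and $(j,z)$ completes the proof. ∎

### 6.3 Proof of Theorem 2

**Part (a).** Fix $\xi\in\mathbb R^d$ and let $f=\langle\xi,\phi\rangle$. Define $\alpha,\beta\ge0$ by
$$\alpha^2=(1-\gamma)\,\mathbb Ef^2,\qquad \beta^2=\tfrac\gamma2\,\mathbb E(f-f')^2.$$
Lemma 2 with $h\equiv1$ gives
$$\xi^\top A\xi=\alpha^2+\beta^2.\tag{8}$$
By Lemma 1, stationarity, the bound $0\le v\le1$ and the Cauchy–Schwarz inequality,
$$\begin{aligned}\xi^\top\Sigma\xi&\le\mathbb E[(v-\gamma v')f^2]=(1-\gamma)\,\mathbb E[vf^2]+\gamma\,\mathbb E\big[v'\big((f')^2-f^2\big)\big]\\&\le\alpha^2+2\gamma\sqrt{\mathbb E(f-f')^2\,\mathbb Ef^2}\ \le\ \alpha^2+2\sqrt{2H}\,\alpha\beta\ \le\ (1+\sqrt{2H})\,\xi^\top A\xi.\end{aligned}$$
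Also $\xi^\top A\xi\ge\alpha^2=\xi^\top B\xi/H$. Adding the two lower bounds on $\xi^\top A\xi$ shows that Lemma 3 applies with $\kappa=1+\sqrt{2H}$ and $J=B$. Hence $\mathrm{tr}(B\Gamma)\le\kappa dH$.

**Part (b).** Let $k=d-1$, $\ell=\lceil\sqrt H\rceil$ and $L=\lceil H\rceil\ge\ell$.

*The process.* There is one hub state and there are $k$ blocks. Block $j$ has a stem with states $(j,i)$ for $-\ell<i\le0$, and two branches with states $(j,i,\pm)$ for $1\le i\le L$. We call $i$ the level and $(j,0)$ the fork. The transitions are as follows.

- The hub stays put with probability $1/2$. Otherwise it moves to $(j,-\ell+1)$ for a uniformly random $j$.
- The fork moves to $(j,1,+)$ or $(j,1,-)$ with equal probability.
- States at level $L$ move to the hub.
- Every other state moves one level up its stem or branch.

The reward is $\pm1$ on the branch with that sign, and $0$ elsewhere.

The chain is irreducible and aperiodic. Each level of each block has total stationary mass $\rho:=1/(k(2+\ell+L))$, and the hub has mass $2k\rho$. The value function vanishes on the hub and the stems, and
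$$V^*(j,i,\pm)=\pm(1-\gamma^{L-i+1}).$$
Thus $\sigma^2$ vanishes except at the forks, where it equals
$$\sigma_0^2:=\gamma^2(1-\gamma^L)^2\ge\tfrac14(1-e^{-1})^2\ge\tfrac1{11}.$$

*The models.* For $j\in[k]$, let $\phi_j$ equal $\max\{0,1-|i|/\ell\}$ at level $i$ of block $j$, and $0$ outside that block.

For the linear model, take the features $V^*,\phi_1,\dots,\phi_k$. For the logistic model, take the features $\operatorname{artanh}V^*,\phi_1/v,\dots,\phi_k/v$. Both models are realizable with $\theta^*=(1,0,\dots,0)$. In both, the gradient at $\theta^*$ is $(\phi_0,\phi_1,\dots,\phi_k)$, where $\phi_0$ is nonzero and changes sign when the branches are swapped.

*The risk.* Swapping the branches preserves the law of $(s,s')$ and the functions $v,\sigma^2,\phi_1,\dots,\phi_k$. Hence the entries of $A$, $B$ and $\Sigma$ that pair index $0$ with an index $j\ge1$ vanish. Entries that pair two different blocks also vanish, because no transition connects them. The three matrices are therefore diagonal, for either loss.

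For the squared loss and $j\ge1$,
$$B_{jj}=\rho\sum_{|i|<\ell}\Big(1-\frac{|i|}\ell\Big)^2=\rho\,\frac{2\ell^2+1}{3\ell}\in\Big[\frac{2\rho\ell}3,\ \rho\ell\Big],\qquad \Sigma_{jj}=\rho\sigma_0^2.$$
The function $\phi_j$ changes by $1/\ell$ on $2\ell$ steps between consecutive levels, counting the entry from the hub. Each of these steps has stationary probability $\rho$, and $\phi_j$ is constant on all other transitions. So $\mathbb E(\phi_j-\phi_j')^2=2\rho/\ell$. Since $\sqrt H\le\ell\le2\sqrt H$, equation (8) gives
$$0<A_{jj}\le\frac{\rho\ell}{H}+\frac\rho\ell\le\frac{3\rho}{\sqrt H}.$$
Consequently,
$$\mathfrak R_{\rm sq}\ge\sum_{j=1}^k\frac{B_{jj}\Sigma_{jj}}{A_{jj}^2}\ge k\cdot\frac{2\sqrt H}{3}\cdot\frac1{11}\cdot\frac H9\ge\frac{kH^{3/2}}{150}.\qquad∎$$

### 6.4 Proof of Proposition 1

Fix $\xi\in\mathbb R^d$ and let $f=\langle\xi,\phi\rangle/v$. For the cross-entropy loss,
$$\xi^\top A\xi=\mathbb E[f(vf-\gamma v'f')],\qquad \xi^\top\Sigma\xi=\mathbb E[\sigma^2f^2],\qquad \xi^\top J\xi=\mathbb E[vf^2].$$
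Apply Lemma 2 with $h=v$, drop the nonnegative middle term, and use Lemma 1. This gives $A+A^\top\succeq\Sigma+J/H$. Lemma 3 yields $\Gamma\preceq HJ^{-1}$. Since $J\succeq B$, we obtain $\mathfrak R_{\rm ce}\le dH$.

On the instances of Section 6.3, the matrices are diagonal. At the forks we have $\phi_0=0$ and $v=1$, so $\Sigma_{00}=0$ and $\Sigma_{jj}=\rho\sigma_0^2$ for $j\ge1$. Using $2A_{jj}\ge\Sigma_{jj}$,
$$\mathfrak R_{\rm ce}\le\sum_{j=1}^k\frac{4B_{jj}}{\Sigma_{jj}}\le\frac{4k\ell}{\sigma_0^2}\le88k\sqrt H.\qquad∎$$

### 6.5 Proofs of Theorem 3 and Corollary 1

Write $Z_t(u):=Z(u(s_t),V_t(s_t),y_t)$. We first check integrability. Let $\underline u:=\min_{s,z}u(s)[z]>0$. By (6) we have $Z_t(u)\ge\underline u$, so
$$V_t(s)[z]\ge\int\underline u^{\,t}\,\mu_1(du)>0.$$
For fixed $t$ and $u$, all logarithms below are therefore bounded random variables.

Let $D(u):=\prod_{t=1}^nZ_t(u)$. This is the density of $\mu_{n+1}$ with respect to $\mu_1$, so $\int\mathbb ED(u)\,\mu_1(du)=1$.

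The function $V_t$ depends only on the first $t-1$ transitions. Applying Lemma 4(b) conditionally on them, and using Jensen's inequality,
$$\log\mathbb ED(u)\ge\mathbb E\log D(u)\ge\frac1H\sum_{t=1}^n\mathbb E\,\mathrm{KL}(V^*\|V_t)-n\,\mathrm{KL}(V^*\|u).$$
Exponentiating and integrating against $\mu_1$ gives
$$\frac1H\sum_{t=1}^n\mathbb E\,\mathrm{KL}(V^*\|V_t)\le-\log\int e^{-n\,\mathrm{KL}(V^*\|u)}\mu_1(du).$$
Convexity of $\mathrm{KL}$ in its second argument proves Theorem 3.

For Corollary 1(a), the halved process has value function $V^*/2$. By (3), every $u:\mathcal S\to[-1,1]$ satisfies
$$\tfrac18\|u-V^*\|_\pi^2\le\mathrm{KL}\big(\tfrac12V^*\,\big\|\,\tfrac12u\big)\le\tfrac16\|u-V^*\|_\pi^2.\tag{9}$$
Bound the integral in Theorem 3 from below by the contribution of the best $u\in\mathcal F$, and apply (9) to both sides.

For part (b), let $\theta^\circ$ attain the minimum and set $\epsilon=(1+4GRn/d)^{-1}$. The set $(1-\epsilon)\theta^\circ+\epsilon\Theta\subseteq\Theta$ has prior mass $\epsilon^d$ and lies within distance $2\epsilon R$ of $\theta^\circ$. By (2), the map $x\mapsto\mathrm{kl}(a\|\tanh x)$ is $2$-Lipschitz. On this set we therefore have
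$$n\,\mathrm{KL}(V^*\|V_\theta)\le n\,\mathrm{KL}(V^*\|V_{\theta^\circ})+4nGR\epsilon\le n\,\mathrm{KL}(V^*\|V_{\theta^\circ})+d.$$
Restricting the integral to this set proves the claim. ∎

### 6.6 Proof of Theorem 4

The proof combines a deterministic regret bound with a lower bound on the expectation of each summand. The regret bound is the usual one for the online Newton step [Hazan et al., 2007; Luo et al., 2016].

**Lemma 5.** *Let $\|\theta\|_2\le R$ and $\max_s|\langle\theta,\psi(s)\rangle|\le b$, and put $W_t:=\delta_t\big(x_t(s_t)-\langle\theta,\psi(s_t)\rangle\big)$. In both variants,*
$$\sum_{t=1}^n(W_t-\lambda W_t^2)\le\frac12+\frac{d\Lambda_n}{4\lambda}.$$

*Proof.* We have $W_t=\langle g_t,\widetilde\theta_t-\theta\rangle$. Step 4 of the algorithm gives
$$\|\theta_{t+1}-\theta\|_{Q_t}^2=\|\widetilde\theta_t-\theta\|_{Q_{t-1}}^2+2\lambda W_t^2-2W_t+g_t^\top Q_t^{-1}g_t.$$
Since $\theta$ belongs to the convex set in step 3, we have $\|\widetilde\theta_t-\theta\|_{Q_{t-1}}\le\|\theta_t-\theta\|_{Q_{t-1}}$. By the matrix determinant lemma,
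$$2\lambda\,g_t^\top Q_t^{-1}g_t=1-\frac{\det Q_{t-1}}{\det Q_t}\le\log\frac{\det Q_t}{\det Q_{t-1}}.$$
Summing over $t$ yields
$$2\sum_{t=1}^n(W_t-\lambda W_t^2)\le1+\frac1{2\lambda}\log\det(R^2Q_n).$$
In both variants $2\lambda\|g_t\|_2^2\le1$, so $\mathrm{tr}(R^2Q_n)\le d+nR^2$. The AM–GM inequality then gives $\log\det(R^2Q_n)\le d\Lambda_n$. ∎

#### 6.6.1 The linear variant

Let $u=\langle\theta,\psi\rangle$. By (6),
$$1+W_t=Z\big(\tfrac12u(s_t),\tfrac12V_t(s_t),\tfrac12y_t\big),\qquad -1<W_t\le\tfrac43.$$
The ratio
$$\frac{W-\log(1+W)}{W^2}=\int_0^1\frac{x}{1+xW}\,dx$$
decreases in $W$, and it exceeds $1/4$ at $W=4/3$ because $\log(7/3)<8/9$. Hence $\log(1+W_t)\le W_t-W_t^2/4$.

Apply Lemma 4(b) to the halved process, conditionally on the first $t-1$ transitions. Together with (9), this gives
$$\mathbb E\big[W_t-\tfrac14W_t^2\big]\ge\frac1{8H}\,\mathbb E\|V_t-V^*\|_\pi^2-\frac16\|u-V^*\|_\pi^2.$$
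Sum over $t$, apply Lemma 5, and multiply by $8H/n$. Convexity of the squared norm completes the proof of part (a).

#### 6.6.2 The logistic variant

Here we need a counterpart of Lemma 4 with the arguments of the divergence reversed.

**Lemma 6.** *Let $V=\tanh x$ and $V^*=\tanh x^*$, where $x,x^*:\mathcal S\to[-b,b]$. Put $W:=(x(s)-x^*(s))(V(s)-y(V))$ and $\lambda=1/(8+40b^2)$. Then*
$$\mathbb E[W-\lambda W^2]\ge\frac1H\,\mathrm{KL}(V\|V^*).$$

*Proof.* Write $y=y(V)$, $m=V^*(s)$, $f=x(s)-x^*(s)$ and $\tau=\tanh f$. The addition formula for $\tanh$ gives $V=(m+\tau)/(1+m\tau)$ at the state $s$. Define
$$q:=\frac{y^*+\tau}{1+y^*\tau},\qquad \zeta:=\frac{1+y^*\tau}{1+m\tau}.$$
All of $m$, $y^*$ and $q$ lie in $(-1,1)$. Since $1+z\tau=e^{zf}/\cosh f$,
$$\frac{V[z]}{m[z]}=\frac{e^{zf}}{(1+m\tau)\cosh f},\qquad \frac{q[z]}{y^*[z]}=\frac{e^{zf}}{(1+y^*\tau)\cosh f}.$$
Take logarithms, average the first identity under $V$ and the second under $y$, and subtract. The result is
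$$W=\mathrm{kl}(V\|m)-\mathrm{kl}(y\|y^*)+\mathrm{kl}(y\|q)-\log\zeta.$$
By (1), $\mathbb E[\zeta\mid s]=1$. By (4) and stationarity, $\mathbb E\,\mathrm{kl}(y\|y^*)\le\gamma\,\mathrm{KL}(V\|V^*)$. Therefore
$$\mathbb EW\ge\frac1H\mathrm{KL}(V\|V^*)+\mathbb EF,\qquad F:=\mathrm{kl}(y\|q)+\zeta-1-\log\zeta\ge0.\tag{10}$$

It remains to show that $\lambda W^2\le F$. We may assume $f\ne0$. Direct calculation gives
$$1-\tau V=\frac{1-\tau^2}{1+m\tau},\qquad 1-\tau q=\frac{1-\tau^2}{1+y^*\tau},$$
so $\zeta=(1-\tau V)/(1-\tau q)$. Thus $\zeta-1-\log\zeta$ is the Bregman divergence of $-\log$ between the points $1-\tau V$ and $1-\tau q$. Both lie in $(0,2)$, where $-\log$ is $\frac14$-strongly convex. Combining this with (3),
$$F\ge\tfrac12(y-q)^2+\tfrac18\tau^2(V-q)^2.$$
The Cauchy–Schwarz inequality now gives $(V-y)^2\le(2+8/\tau^2)F$.

Finally, $f^2/\tau^2=f^2+f^2/\sinh^2f\le f^2+1$ and $|f|\le2b$. Hence $W^2\le(8+10f^2)F\le F/\lambda$, and (10) proves the lemma. ∎

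Apply Lemma 6 to $x_t$, conditionally on the first $t-1$ transitions, and apply Lemma 5 with $\theta=\theta^*$. This gives
$$\frac1H\sum_{t=1}^n\mathbb E\,\mathrm{KL}(V_t\|V^*)\le\frac12+(2+10b^2)\,d\Lambda_n.$$
Convexity of $\mathrm{KL}$ and inequality (3) prove part (b). ∎

### 6.7 Proof of Theorem 5

Let $K_t:=\mathbb E\,\mathrm{kl}(V^*(s_t)\|V_t(s_t))$, and define $Z_t(u)$ as in Section 6.5. The integrability argument given there still applies.

The function $V_t$ is determined by $s_1,r_1,\dots,r_{t-1},s_t$. Conditionally on this history, $y_t^*:=(1-\gamma)r_t+\gamma V^*(s_{t+1})$ has mean $V^*(s_t)$. By (4) and (7),
$$\mathrm{kl}(y_t^*\|y_t)\le\gamma\,\mathrm{kl}\big(V^*(s_{t+1})\|V_{t+1}(s_{t+1})\big).$$
Lemma 4(a) with $m=y_t^*$ therefore gives
$$\mathbb E\log Z_t(u)\ge K_t-\gamma K_{t+1}-\mathbb E\,\mathrm{kl}(V^*(s_t)\|u(s_t)).$$

For the last step we use the auxiliary factor $Z_n^\circ(u):=Z(u(s_n),V_n(s_n),V^*(s_n))$, which integrates to one under $\mu_n$. Lemma 4(a) with $m=y=V^*(s_n)$ gives
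$$\mathbb E\log Z_n^\circ(u)\ge K_n-\mathbb E\,\mathrm{kl}(V^*(s_n)\|u(s_n)).$$
The product $D:=Z_1\cdots Z_{n-1}Z_n^\circ$ integrates to one under $\mu_1$, and
$$\log\mathbb ED(u)\ge\sum_{t=1}^nK_t-\gamma\sum_{t=2}^nK_t-C_n(u)\ge\frac1H\sum_{t=1}^nK_t-C_n(u).$$
Exponentiating and integrating against $\mu_1$ proves the theorem. ∎

## 7 Discussion

The loss function changes the worst-case sample complexity of on-policy TD learning. Under realizability, the squared loss has asymptotic error $\Theta(dH^{3/2}/n)$, while the cross-entropy loss attains the minimax order $dH/n$. The improvement requires no model of the transitions or of the conditional variance, and it persists at finite sample sizes up to a logarithmic factor.

Several questions remain. Our lower bound for the squared loss is asymptotic and concerns its fixed point. We have not shown that it holds for every estimator that is linear in the rewards. The efficient logistic algorithm pays a factor $b^2$ that the aggregation rule avoids, and we do not know whether this is necessary. Finally, our arguments use on-policy data and the contraction (4). Off-policy control and the many-atom projected targets of C51 would need further ideas.

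## References

- A. Ayoub, K. Wang, V. Liu, S. Robertson, J. McInerney, D. Liang, N. Kallus and C. Szepesvári (2024). Switching the loss reduces the cost in batch reinforcement learning. *ICML*.
- M. G. Azar, R. Munos and H. J. Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.
- A. R. Barron (1987). Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*. Springer.
- M. G. Bellemare, W. Dabney and R. Munos (2017). A distributional perspective on reinforcement learning. *ICML*.
- J. Bhandari, D. Russo and R. Singal (2018). A finite time analysis of temporal difference learning with linear function approximation. *COLT*.
- S. J. Bradtke and A. G. Barto (1996). Linear least-squares algorithms for temporal difference learning. *Machine Learning* 22.
- O. Catoni (2004). *Statistical Learning Theory and Stochastic Optimization*. Springer.
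- T. M. Cover (1991). Universal portfolios. *Mathematical Finance* 1.
- Y. Duan, M. Wang and M. J. Wainwright (2021). Optimal policy evaluation using kernel-based temporal difference methods. arXiv:2109.12002.
- J. Farebrother et al. (2024). Stop regressing: Training value functions via classification for scalable deep RL. *ICML*.
- E. Hazan, A. Agarwal and S. Kale (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69.
- R. C. Jeffrey (1965). *The Logic of Decision*. McGraw-Hill.
- D. Kalashnikov et al. (2018). QT-Opt: Scalable deep reinforcement learning for vision-based robotic manipulation. *CoRL*.
- T. Kastner, M. Rowland, Y. Tang, M. A. Erdogdu and A.-M. Farahmand (2025). Categorical distributional reinforcement learning with Kullback–Leibler divergence: Convergence and asymptotics. *ICML*.
- G. Li, W. Wu, Y. Chi, C. Ma, A. Rinaldo and Y. Wei (2024). High-probability sample complexities for policy evaluation with linear function approximation. *IEEE Transactions on Information Theory* 70.
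- T. Li, G. Lan and A. Pananjady (2021). Accelerated and instance-optimal policy evaluation with linear function approximation. arXiv:2112.13109.
- R. Liu and A. Olshevsky (2021). Temporal difference learning as gradient splitting. *ICML*.
- H. Luo, A. Agarwal, N. Cesa-Bianchi and J. Langford (2016). Efficient second order online learning by sketching. *NeurIPS*.
- Y. Min, T. Wang, D. Zhou and Q. Gu (2021). Variance-aware off-policy evaluation with linear function approximation. *NeurIPS*.
- W. Mou, A. Pananjady and M. J. Wainwright (2020). Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299.
- Y. Ollivier (2018). Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869.
- Y. Peng, K. Jin, L. Zhang and Z. Zhang (2025). A finite sample analysis of distributional TD learning with linear function approximation. arXiv:2502.14172.
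- B. T. Polyak and A. B. Juditsky (1992). Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization* 30.
- R. E. Schapire and M. K. Warmuth (1996). On the worst-case analysis of temporal-difference learning algorithms. *Machine Learning* 22.
- R. S. Sutton (1988). Learning to predict by the methods of temporal differences. *Machine Learning* 3.
- S. Thakoor, M. Rowland, D. Borsa, W. Dabney, R. Munos and A. Barreto (2022). Generalised policy improvement with geometric policy composition. *ICML*.
- J. N. Tsitsiklis and B. Van Roy (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control* 42.
- A. W. van der Vaart (1998). *Asymptotic Statistics*. Cambridge University Press.
- K. Wang, K. Zhou, R. Wu, N. Kallus and W. Sun (2023). The benefits of being distributional: Small-loss bounds for reinforcement learning. *NeurIPS*.
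- K. Wang, O. Oertell, A. Agarwal, N. Kallus and W. Sun (2024). More benefits of being distributional: Second-order bounds for reinforcement learning. *ICML*.
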